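\documentclass[letterpaper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ip}[1]{\langle\theta,\,#1\rangle}

\title{Managing Multiple Mobile Resources without an Offline Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the $k$-Mobile Server Problem, $k$ servers in the Euclidean space answer requests from a distance and may travel only a distance $m_s$ per round.
Suppose that an online algorithm is granted the speed $(1+\delta)m_s$, where $0<\delta<1$, and that consecutive requests are at most $m_c\geq(1+\delta)m_s$ apart.
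For this setting, Feldkord, Knollmann, Malatyali and Meyer auf der Heide turn any $c$-competitive algorithm for $k$-Page Migration (or for the $k$-Server Problem, if movement is cheap) into one with ratio $\Oh((\frac{k^2}{\delta^4}+\frac{k^2}{\delta^3}c)\cdot\frac{m_c}{m_s})$.

We give a short, self-contained proof of their theorem.
The long construction of an auxiliary offline server is replaced by a potential which is defined through halfspaces and analyzed in one lemma about a single time step.
The proof covers both of their algorithms at once, with one necessary correction to a speed in the description of the weighted one, and gives the better ratio $\Oh(\frac{k^2}{\delta^2}\cdot\frac{m_c}{m_s}\cdot c)$.
For a slightly modified algorithm, the same proof gives $\Oh(\frac{k}{\delta^2}\cdot\frac{m_c}{m_s}\cdot c)$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

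\section{Introduction}

Think of a moving client that repeatedly accesses a resource of which $k$ copies exist.
An access is expensive if all copies are far away.
Relocating a copy is expensive as well, and it takes time.
Feldkord, Knollmann, Malatyali and Meyer auf der Heide~\cite{FKMM} formalized this situation as the $k$-Mobile Server Problem.
Their main theorem gives a competitive ratio independent of the length of the input, provided that the online servers are slightly faster than the offline servers and that the speed of the client is bounded.
The client may still be much faster than any server.

The difficulty is to show that an online server which has fallen behind catches up.
It gains ground on any single offline server that it chases.
The request, however, can be handed from one offline server to another again and again, and each handover can undo the gain of many rounds.
We show how to measure the distance to the request such that handovers between nearby offline servers undo nothing.

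\subsection{Related Work}

The case $k=1$ is due to Feldkord and Meyer auf der Heide~\cite{FM}, who analyze a greedy algorithm with a potential that grows quadratically in the distance between the online and the offline server.
The results for general $k$ are from~\cite{FKMM} and are also presented in Feldkord's thesis~\cite{Thesis}.
They include a deterministic lower bound of $\Omega(k+\frac{m_c}{m_s})$ for $k\geq 2$.
We know of no other proof of the upper bound.
All our comparisons and theorem numbers refer to the arXiv version of~\cite{FKMM}.

That proof handles the handovers with an \emph{offline helper}, a virtual server which stands in for the whole optimal solution (Proposition~8 and Lemmas~9--14 there).
Its route is planned with knowledge of the future, by classifying handovers as long or short and examining whole sequences of short ones.
This is the part that we replace.
We keep three ideas from~\cite{FKMM,FM}: moving the simulated pages close to the request, using a matching to these pages as a potential, and paying for large distances with a quadratic potential.
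We prove everything that we need about them.

The algorithms simulate an algorithm for the $k$-Server Problem~\cite{MMS} or for $k$-Page Migration.
For the former, the Work-Function Algorithm has ratio at most $2k-1$~\cite{KP}, which a recent preprint improves to $k$~\cite{CKZ}.
For the latter, Bartal, Charikar and Indyk~\cite{BCI} give a deterministic algorithm with ratio $\Oh(k^2)$.
We use these results only to fill in Table~\ref{tab:results}.

\subsection{Our Results \& Outline of the Paper}

Let $m_c\geq(1+\delta)m_s$, and let $c(\K)$ be the ratio of the simulated algorithm.
We prove that the algorithms UMS and WMS of~\cite{FKMM} are $\Oh(\frac{k^2}{\delta^2}\cdot\frac{m_c}{m_s}\cdot c(\K))$-competitive (Theorem~\ref{th:main}).
This implies Theorems~20 and~28 of~\cite{FKMM}.
One speed in the description of WMS has to be read as $(1+\delta)m_s$ instead of $m_s$, since otherwise the algorithm is not competitive at all.

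Feldkord et al.\ ask whether the transformation of the simulated algorithm, which costs a factor of $k$, can be avoided.
We show that it can, after a small change to the greedy move (Theorem~\ref{th:variant}).
The case $m_c<(1+\delta)m_s$ has short separate proofs in~\cite{FKMM}, and we do not revisit it.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|r|c|c|}
\hline
 & Unweighted ($D=1$) & Weighted ($D>1$)\\
\hline
Feldkord et al.~\cite{FKMM} & $\Oh(k^2/\delta^4+k^3/\delta^3)$ & $\Oh(k^2/\delta^4+k^4/\delta^3)$\\
\hline
Theorem~\ref{th:main} (UMS, WMS) & $\Oh(k^3/\delta^2)$ & $\Oh(k^4/\delta^2)$\\
\hline
Theorem~\ref{th:variant} (modified algorithms) & $\Oh(k^2/\delta^2)$ & $\Oh(k^3/\delta^2)$\\
\hline
\end{tabular}
\caption{Deterministic ratios for online speed $(1+\delta)m_s\leq m_c$, as multiples of $\frac{m_c}{m_s}$. Here $D$ is the weight of the movement costs.}
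\label{tab:results}
\end{table}

Sections~\ref{sec:model} and~\ref{sec:algorithms} describe the model and the algorithms.
Section~\ref{sec:slow} contains the entire proof of the main theorem, with the new argument in Section~\ref{sec:lag}.
Section~\ref{sec:extension} treats the modified algorithms.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Model \& Notation}
\label{sec:model}

We work in a Euclidean space of any finite dimension, with distance $d$ and inner product $\langle\cdot,\cdot\rangle$.
The requests are points $r_1,\ldots,r_n$ with $d(r_{t-1},r_t)\leq m_c$, where $r_0$ is the point at which all servers start.
Other starting positions only add a constant to our bounds, as we explain after Theorem~\ref{th:main}.

In step $t$, an algorithm learns $r_t$ and moves its $k$ servers.
It pays $D\geq 1$ times the total distance moved, plus the distance from $r_t$ to the nearest server after the move.
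The online servers $a_1,\ldots,a_k$ may each move $(1+\delta)m_s$ per step, and the servers $o_1,\ldots,o_k$ of the optimal solution may each move $m_s$.
The total costs are $C_{Alg}$ and $C_{Opt}$.
Throughout, $0<\delta<1$ and $m_c\geq(1+\delta)m_s$.

Dropping the speed limit gives the $k$-Page Migration Problem, whose servers we call \emph{pages}.\footnote{Serving before the move, as is also customary, changes the costs by a factor of at most $2$.}
We view a $k$-Server algorithm as a $k$-Page Migration algorithm for $D=1$ which always places a page on the request.
The optimum of either problem is at most $2C_{Opt}$, because an offline server without speed limit can visit the request and return.
So if $\K$ is $c(\K)$-competitive for one of them, its costs satisfy
\begin{equation}
\label{eq:K}
C_\K\leq 2\,c(\K)\cdot C_{Opt},
\end{equation}
up to the additive constant of $\K$, if it has one.

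As in~\cite{FKMM}, unprimed variables refer to the beginning of a fixed step and primed ones to its end.
In particular, $r$ is the previous request and $r'$ the current one.
A server that moves \emph{towards $p$ with speed $v$} travels straight towards $p$ until it has covered the distance $v$ or reached $p$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The Algorithms for the Unweighted and the Weighted Problem}
\label{sec:algorithms}

Both algorithms of~\cite{FKMM} simulate an online algorithm $\G$, which we call the \emph{guide}.
UMS is made for $D=1$ and is guided by a $k$-Server algorithm.
WMS is made for $D\geq 2$ and is guided by a $k$-Page Migration algorithm.
For $1<D<2$, one follows~\cite{FKMM} and runs UMS as if $D=1$, which loses a factor of at most $2$.

A step begins with the move of the guide.
Number its pages such that pairing $a_i$ with $c_i'$ is a matching of minimum total distance, and call $c_i'$ the \emph{partner} of $a_i$.
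Let $c^*$ be the new position of a page closest to $r'$.
Let $\tilde a$ be an online server closest to $r'$, and put $g:=d(\tilde a,r')$.
There are two kinds of steps:
\begin{itemize}
\item In a \emph{matching step}, every server moves towards its partner with speed $(1+\delta)m_s$.
\item In a \emph{greedy step}, $\tilde a$ moves a distance $u$ towards $r'$, and every other server moves towards its partner with speed $v$.
\end{itemize}
UMS makes a matching step if the server matched to $c^*=r'$ can reach it, and a greedy step otherwise.
WMS makes a greedy step unless this would leave another server strictly closer to $r'$ than $\tilde a$, in which case it makes a matching step.\footnote{In~\cite{FKMM}, the speed of the matching step of WMS is printed as $m_s$, although the proof of Lemma~26 there needs the augmented speed. Appendix~\ref{app:speed} shows that the printed value leads to an unbounded ratio.}
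The parameters are
\[
\begin{array}{lll}
\text{UMS:} & u=\min\{(1+\tfrac\delta2)m_s,\ g\}, & v=(1+\delta)m_s,\\[4pt]
\text{WMS:} & u=\min\{(1+\tfrac\delta2)m_s,\ (1-\tfrac\delta2)\tfrac gD\}, & v=\min\{(1+\delta)m_s,\ \tfrac gD\}.
\end{array}
\]
In both cases,
\begin{equation}
\label{eq:speeds}
\tfrac12\min\{g,Dm_s\}\leq Du\leq g
\qquad\text{and}\qquad
u\leq(1-\tfrac\delta4)v.
\end{equation}
We call a step \emph{near} if some server is within distance $4Dm_s$ of $r'$ before the move, and \emph{far} otherwise.
In a far step, $u=(1+\frac\delta2)m_s$ and $v=(1+\delta)m_s$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Slow Resource Movement}
\label{sec:slow}

We first construct a guide whose pages stay close to the request.
We then charge the movement costs, and the serving costs up to a threshold, to the guide.
Finally, the new potential charges the serving costs above the threshold to the optimal solution.

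\subsection{The Projection}

We say that a guide has \emph{radius} $R$ if, after each step, all its pages are within distance $R$ of the request.
The following statement corresponds to Propositions~7 and~23 of~\cite{FKMM}, from which we take the division into phases.

\begin{proposition}
\label{prop:projection}
Every online $k$-Page Migration algorithm $\K$ can be turned into an online algorithm $\hat\K$ of radius $8kDm_c$ with $C_{\hat\K}\leq(16k+1)C_\K$.
If $\K$ is a $k$-Server algorithm, then so is $\hat\K$.
\end{proposition}

\begin{proof}
Maintain a closed ball $B$ of radius $\ell:=4kDm_c$, at first centered at $r_0$.
When a request appears outside $B$, recenter $B$ at this request and let the current \emph{phase} end with this step.
Each page of $\hat\K$ is placed at the point of $B$ nearest to the corresponding page of $\K$.
As $B$ contains the request, $\hat\K$ has radius $2\ell$.

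The nearest-point map onto $B$ fixes the request and does not increase distances.
Hence $\hat\K$ never pays more than $\K$ for serving, and it pays more for moving only in the last step of a phase.
In that step each page moves at most $3\ell+m_c\leq4\ell$, at total costs of at most $4kD\ell$.
It remains to show that $\K$ pays at least $D\ell/4$ in every completed phase.

Let $f$ be the distance to the center that $B$ has at the start of the phase.
The value $f(r_t)$ goes from $0$ to more than $\ell$ in increments of at most $m_c$, so the intervals $I_t:=[f(r_t)-m_c,f(r_t)]$ of the steps of the phase cover $[0,\ell]$.
Suppose that page $i$ of $\K$ travels a distance $w_i$ in the phase.
The intervals $I_t$ of the requests which it serves at costs of at most $Dm_c/2$ then lie in one interval of length $w_i+2Dm_c$.
If $N$ requests of the phase are served at higher costs, we get
\[
\ell\leq\textstyle\sum_i w_i+2kDm_c+Nm_c=\sum_i w_i+\frac\ell2+Nm_c .
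\]
Thus $\K$ pays at least $D\sum_i w_i+NDm_c/2\geq D\ell/4$.
\end{proof}

\subsection{The Matching}

In a fixed step, let $M:=\sum_i d(a_i,a_i')$ be the distance moved by the online algorithm, and let $x:=\min_i d(a_i',r')$ be its serving costs.
We write $\sum_t$ for sums over all steps.

\begin{lemma}
\label{le:matching}
For every guide $\G$, we have $\sum_t DM\leq\frac{48}{\delta}C_\G$ and $\sum_t\min\{x,Dm_s\}\leq\frac{97}{\delta}C_\G$.
\end{lemma}

\begin{proof}
Let $z:=d(c^*,r')$ be the serving costs of the guide, and let $\Gamma:=\sum_i(d(a_i,c_i')-d(a_i',c_i'))$ be the progress of the servers towards their partners.
We claim that
\begin{equation}
\label{eq:progress}
\tfrac\delta8DM\leq D\Gamma+6z.
\end{equation}
In a matching step, $\Gamma=M$.
In a greedy step, $\Gamma\geq M-2u$, which suffices if $Du\leq3z$.
So consider a greedy step with $3z<Du\leq g$.
\begin{enumerate}
\item The partner of $\tilde a$ is $c^*$.
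By convexity, $d(\tilde a',c^*)\leq(1-\frac ug)d(\tilde a,c^*)+\frac ug z$.
As $d(\tilde a,c^*)\geq g-z$, the progress of $\tilde a$ is at least $\frac ug(g-2z)\geq\frac u3$.
Hence $\Gamma\geq M/3$.

\item Another server has the partner $c^*$.
This server does not reach $c^*$.
For UMS, that is the condition for a greedy step.
For WMS, it would otherwise end closer to $r'$ than $\tilde a$, because $z<g/2\leq g-u$.
It therefore moves the distance $v$, and~\eqref{eq:speeds} gives $u\leq(1-\frac\delta4)(M-u)$.
Hence $\Gamma\geq(M-u)-u\geq\frac\delta4(M-u)\geq\frac\delta8M$.
\end{enumerate}
This proves~\eqref{eq:progress}.
Now let $\psi\geq0$ be the weight of a minimum matching between servers and pages.
Initially $\psi=0$, and in each step $\Delta\psi+\Gamma$ is at most the distance moved by the guide.
So the right-hand sides of~\eqref{eq:progress} sum to at most $6C_\G$, which is the first bound.

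The second bound follows from the first and from $\min\{x,Dm_s\}\leq2DM+z$.
In a greedy step, this inequality holds by $x\leq g$ and~\eqref{eq:speeds}.
In a matching step, either a server reaches $c^*$ and $x\leq z$, or $M\geq m_s$.
\end{proof}

\subsection{The Lag of a Server}
\label{sec:lag}

Fix a number $R\geq kDm_c$ and set
\[
\eta:=\frac{\delta}{36k},\qquad q:=1-3\eta,\qquad L:=\frac{2R}{k\eta}=\frac{72R}{\delta}.
\]
We measure how far an online server is behind by its distance to a halfspace.
The halfspace must almost contain the request, and it should contain the offline servers.
It may leave out some of them, at the price of a factor $q$ for each.

\begin{definition}[Lag]
A \emph{witness} for an online server $a$ is a triple $(\theta,h,S)$ of a unit vector $\theta$, a number $h\geq0$ and a set $S\subseteq\{1,\ldots,k\}$ such that
\[
\ip{r-a}\geq(1-\eta)h
\qquad\text{and}\qquad
\ip{o_j-a}\geq h\quad\text{for all }j\notin S.
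\]
Its \emph{value} is $q^{|S|}h$.
The \emph{lag} $\rho$ of $a$ is the largest value of a witness.
\end{definition}

Every witness has $h\leq2d(a,r)$, so the maximum exists by compactness.
One witness is given by a vector $\theta$ pointing from $a$ to $r$, together with $h=d(a,r)$ and $S=\{1,\ldots,k\}$.
Since $q^k\geq1-3k\eta\geq\frac12$, we have
\begin{equation}
\label{eq:lag}
\tfrac12d(a,r)\leq(1-3k\eta)\,d(a,r)\leq\rho\leq2\,d(a,r).
\end{equation}
So the lag is roughly the distance to the request.
But unlike this distance, a large lag shrinks in every step of a chase in which some offline server was close to the previous request, no matter which one.

\begin{lemma}
\label{le:lag}
Suppose that $a$ moves with speed at least $(1+\frac\delta2)m_s$ towards a point $p$ with $d(p,r')\leq R$, and that its new lag is $\rho'\geq L$. Then:
\begin{enumerate}
\item $\rho'\leq\rho+2m_c$.
\item If $d(o_j,r)\leq\eta\rho'$ for some $j$, then $\rho'\leq\rho-\frac\delta8m_s$.
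\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\theta,h,S)$ be a witness of value $\rho'$ at the end of the step.
We turn it into a witness for the beginning of the step.
Note that $h\geq\rho'\geq L$, and hence $\eta h\geq2m_c$.

First we show that $a$ has moved almost in the direction $\theta$.
Let $\lambda:=d(a',r')$.
By~\eqref{eq:lag}, we have $h\geq(1-3k\eta)\lambda$ and $\lambda\geq L/2$, that is, $R\leq k\eta\lambda$.
In particular $a'\neq p$, so the server has moved at least $(1+\frac\delta2)m_s$ in the direction of $p-a'$.
Moreover,
\[
\frac{\ip{p-a'}}{d(p,a')}\geq\frac{(1-\eta)h-R}{\lambda+R}\geq\frac{1-5k\eta}{1+k\eta}\geq1-6k\eta=1-\frac\delta6 .
\]
With $\sigma:=\frac\delta4m_s$, this gives $\ip{a'-a}\geq(1-\frac\delta6)(1+\frac\delta2)m_s\geq m_s+\sigma$.
The request has moved at most $m_c$, and each offline server at most $m_s$.
Therefore
\begin{equation}
\label{eq:back}
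\ip{r-a}\geq(1-\eta)h-m_c
\qquad\text{and}\qquad
\ip{o_i-a}\geq h+\sigma\quad\text{for all }i\notin S.
\end{equation}
Thus $(\theta,h-2m_c,S)$ is a witness at the beginning of the step, which proves the first claim.

For the second claim, we use $d(o_j,r)\leq\eta h$ together with~\eqref{eq:back}.
\begin{itemize}
\item If $j\notin S$, then $\ip{r-a}\geq h+\sigma-\eta h\geq(1-\eta)(h+\sigma)$.
Hence $(\theta,h+\sigma,S)$ is a witness.
\item If $j\in S$, then $\ip{r-a}$ and $\ip{o_j-a}$ are both at least $(1-2\eta)h-m_c\geq qh+m_c\geq q(h+\sigma)$.
Hence $(\theta,q(h+\sigma),S\setminus\{j\})$ is a witness.
\end{itemize}
Either witness has the value $q^{|S|}(h+\sigma)\geq\rho'+\sigma/2$.
\end{proof}

\subsection{Algorithm Analysis}
\label{sec:analysis}

We track the lag of a single online server, the \emph{pursuer}.
At the start, this is an arbitrary server.
In a near step, $\tilde a$ becomes the pursuer, and in a far step the pursuer stays the same.
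With $\rho$ denoting the lag of the current pursuer, we define
\[
e:=\max\{0,\rho-L\}\qquad\text{and}\qquad\phi:=\frac{4}{\delta m_s}\cdot e^2 .
\]

\begin{lemma}
\label{le:excess}
If the guide has radius $R$, then $\sum_t e'\leq612\cdot\frac{k}{\delta^2}\cdot\frac{m_c}{m_s}\cdot C_{Opt}$.
\end{lemma}

\begin{proof}
Let $y:=\min_j d(o_j,r)$.
These are the serving costs of the optimal solution in the previous step, and $y=0$ in the first step.
Since $\phi$ starts at $0$ and is never negative, it suffices to show
\[
e'+\Delta\phi\leq\frac{17m_c}{\eta\delta m_s}\cdot y .
\]
This is clear if $e'=0$, so let $\rho'>L$.
Then the step is far, because after a near step the pursuer is within $6Dm_s\leq6R$ of $r'$ and has lag at most $12R$.
So the pursuer stays the same, and it moves towards $r'$ or towards a page with speed at least $(1+\frac\delta2)m_s$.
Hence Lemma~\ref{le:lag} applies.
We also have
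\[
\Delta\phi\leq\frac{8}{\delta m_s}\,e'(e'-e)\leq\frac{8}{\delta m_s}\,e'(\rho'-\rho).
\]
If $y\leq\eta\rho'$, the second claim of the lemma gives $e'+\Delta\phi\leq0$.
Otherwise $e'\leq\rho'<y/\eta$, and the first claim gives $e'+\Delta\phi\leq(1+\frac{16m_c}{\delta m_s})\cdot y/\eta$.
\end{proof}

We can now add up the costs.

\begin{theorem}
\label{th:main}
Let $m_c\geq(1+\delta)m_s$.
Let $\K$ be a $c(\K)$-competitive algorithm for the $k$-Server Problem if $D<2$, and for $k$-Page Migration if $D\geq2$.
With the guide $\hat\K$, the respective algorithm UMS or WMS of Section~\ref{sec:algorithms} has a competitive ratio of
$\Oh(\frac{1}{\delta^2}\cdot k^2\cdot\frac{m_c}{m_s}\cdot c(\K))$.
\end{theorem}

\begin{proof}
As noted in Section~\ref{sec:algorithms}, we may assume $D=1$ or $D\geq2$.
By~\eqref{eq:lag}, the serving costs satisfy $x\leq2\rho'\leq2L+2e'$, and so
\[
x\leq\min\{x,2L\}+2e'\leq\frac{2L}{Dm_s}\cdot\min\{x,Dm_s\}+2e'.
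\]
For any guide $\G$ of radius $R\geq kDm_c$, Lemmas~\ref{le:matching} and~\ref{le:excess} now yield
\begin{equation}
\label{eq:total}
C_{Alg}=\sum_t(DM+x)\leq\Oh\Big(\frac{R}{\delta^2Dm_s}\Big)\cdot C_\G+\Oh\Big(\frac{km_c}{\delta^2m_s}\Big)\cdot C_{Opt}.
\end{equation}
Insert $R=8kDm_c$ and $C_\G\leq(16k+1)C_\K$ from Proposition~\ref{prop:projection}, and apply~\eqref{eq:K}.
\end{proof}

The details of the projection do not matter here.
By~\eqref{eq:total}, the theorem holds for every guide with radius $\Oh(kDm_c)$ and costs $\Oh(k)\cdot C_\K$, which are the properties stated for the projections in~\cite{FKMM}.

If the servers start at arbitrary positions, put $r_0:=r_1$ and let $\hat\K$ start at the projected positions.
The only change is that $\psi$, $\phi$ and $y$ need not be zero at the start.
This adds a constant to the costs which depends only on the parameters, the starting positions and $r_1$.

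%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Extension to Guides without Projection}
\label{sec:extension}

The radius of the guide was needed only to ensure that the pursuer heads roughly for the request in far steps.
An online algorithm knows its pursuer and can enforce this directly.

The \emph{persistent} versions of UMS and WMS use $\K$ itself as the guide and treat near steps as before.
In a far step, they always make a greedy step, in which the pursuer takes the role of $\tilde a$ and $g$ is its distance to $r'$.
They do not need to know $m_c$.

\begin{theorem}
\label{th:variant}
For $m_c$ and $\K$ as in Theorem~\ref{th:main}, the persistent version of UMS or WMS, respectively, has a competitive ratio of
$\Oh(\frac{1}{\delta^2}\cdot k\cdot\frac{m_c}{m_s}\cdot c(\K))$.
\end{theorem}

\begin{proof}
The inequalities~\eqref{eq:speeds} still hold.
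The proof of Lemma~\ref{le:matching} used the rule for choosing a greedy step only in its second case, to show that the server matched to $c^*$ does not reach it when $3z<Du$.
In a far step this is automatic, as every server is at distance more than $4Dm_s-z>2m_s\geq v$ from $c^*$.
Lemma~\ref{le:excess} holds with $R=kDm_c$ for every guide, because Lemma~\ref{le:lag} is now always applied with $p=r'$.
Hence~\eqref{eq:total} holds with $R=kDm_c$ and $\G=\K$, and~\eqref{eq:K} completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Open Problems}

For $D=1$, $k\geq2$ and constant $\delta$, the best deterministic ratio for slow servers lies between the bound $\Omega(k+\frac{m_c}{m_s})$ of~\cite{FKMM} and our $\Oh(k^2\cdot\frac{m_c}{m_s})$.
One factor of $k$ in the upper bound is the ratio of the guide.
The other comes from the threshold $L$ up to which the guide pays for the serving costs, and it would be interesting to avoid multiplying the two.
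We also leave open whether the unmodified algorithms UMS and WMS need the projection.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\appendix

\section{Details of Section~\ref{sec:algorithms}}
\label{app:speed}

We show that WMS, with a guide of any fixed radius $R$, has an unbounded ratio if its matching steps use the speed $m_s$.
This justifies our reading of the algorithm and is not used in the proofs above.

Take $k=2$ and $m_c=3m_s$ on the real line, and let $T$ be large.
The request rests at $0$ for $3T$ steps.
It then moves to the right by $3m_s$ per step for $T$ steps, and by $m_s$ per step from then on.
An offline solution sends one server to $3Tm_s$ during the first part and pays $Dm_s$ per step in the third part.

The online servers stay at $0$ during the first part, since $u=v=0$.
In the second part, the request gains at least $m_s$ per step on both of them.
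After a number of steps independent of $T$, it leads by more than $R+4Dm_s$.
From then on, all steps are far, and both servers move to the right without reaching their targets.
Such a step is greedy exactly if the two servers are at least $\frac\delta2m_s$ apart, and it then reduces their distance by this amount.
A matching step leaves their distance unchanged.
So after a further number of steps independent of $T$, only matching steps occur.

With speed $m_s$, both servers therefore remain at least $Tm_s$ behind the request throughout the third part.
Making this part long shows that the ratio is at least $T/D$, and $T$ is arbitrary.

\end{document}
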